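# A Nearly Sharp Trade-off between Signal Strength and the Singular Value Threshold for Fixed Convex Penalties in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEAS estimator of Zeng, Mai and Zhang (2024) minimizes a penalized quadratic loss and discards the singular values below a threshold $\delta$. We ask how small $\delta$ can be made by a nonrandom convex penalty that also selects the variables and estimates the subspace. Let $s$ bound the number of active predictors. Let $\sigma\ge\sqrt{s/n}$ and $\tau\ge n^{-1/2}$ be lower bounds on the nonzero singular values and row norms of the target. Over sub-Gaussian designs satisfying irrepresentable conditions, every such penalty obeys
$$\sigma\tau+\delta\min(\sigma,\sqrt s\,\tau)\gtrsim s/n .$$
This bound assumes $n\ge s^3$ and a fixed number $H\ge3$ of response functions with nonsingular covariance. It assumes no symmetry of the penalty. When $\sigma$ and $\tau$ exceed their noise levels by constant and logarithmic factors, respectively, an explicit penalty attains the whole trade-off up to powers of $\log s$. The smallest threshold is zero when $\sigma\tau\gtrsim s\log s/n$. Up to logarithms, it is $s/(n\sigma)+\sqrt s/(n\tau)$ when $\sigma\tau$ is below a small multiple of $s/n$.

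## 1 Introduction

Sparse sufficient dimension reduction estimates the central subspace, its dimension and the predictors that enter it. Zeng et al. (2024) address all three with SEAS, a quadratic loss with a group lasso penalty and a nuclear norm penalty. Three quantities in their theory are of order $\sqrt{s\log p/n}$ or larger: the smallest nonzero singular value in their Assumption (A1), the smallest nonzero row norm in their Assumption (A2), and the threshold $\delta$.

That theory allows the nuclear norm to have weight zero, so its guarantee for the dimension rests on the threshold. We ask how much of this work a convex penalty can take over while it still selects the variables. For $n\ge s^3$ and nonrandom penalties, we answer the question up to logarithms. In particular, under (A1) and the design conditions of Section 2, either the row norm condition or the threshold can be lowered by a power of $s$. They cannot both fall below a small multiple of $\sqrt{s/(n\log p)}$.

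The two selection problems have been studied separately. Bach (2008) and Lee et al. (2015) prove rank consistency for the nuclear norm, and Obozinski et al. (2011) study support recovery by the group lasso. Bunea et al. (2012) combine the two structures through nonconvex criteria.

The closest lower bounds are those of Oymak et al. (2015) and Kliesch et al. (2019). They concern recovery from linear measurements by combinations of given norms, and better convex penalties can evade them (Richard et al., 2014; McRae et al., 2023). Celentano and Montanari (2022) bound the estimation risk of broad classes of convex penalties in linear regression. Our lower bound concerns selection and covers every nonrandom convex penalty. It applies with a bounded number of columns, where low rank saves only a constant fraction of the parameters.

Two ideas are borrowed. The lower bound exploits the bias that anisotropic noise induces in singular vectors, which is familiar from heteroskedastic PCA (Zhang et al., 2022). We carry it over to arbitrary penalties by computing a mixed difference of the optimal value in two ways. The penalty in the upper bound uses heavy-tailed row weights, as in the subspace embeddings of Woodruff and Zhang (2013).

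## 2 Setting and assumptions

For a matrix $A$, let $A_j$ be its $j$-th row, written as a column vector, and let $A_{\mathcal I}$ collect the rows in $\mathcal I$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_\infty$ for the largest absolute row sum. Also, $\|A\|_{2,1}=\sum_j\|A_j\|$, $\|A\|_{2,\infty}=\max_j\|A_j\|$ and $|A|=(A^\top A)^{1/2}$.

Fix a law $\nu$ for the response and a function $f$ into $\mathbb R^H$ such that $f(Y)$ is sub-Gaussian. From i.i.d. observations $(X_i,Y_i)$ with $X_i\in\mathbb R^p$ and $\mathrm E X_i=0$, form
$$\widehat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \widehat U=\frac1n\sum_{i=1}^nX_if(Y_i)^\top,$$
with means $\Sigma$ and $U$. The target $B^\star=\Sigma^{-1}U$ has rank $d$ and row support $\mathcal A$. A *penalty* is a nonrandom convex function $\Omega:\mathbb R^{p\times H}\to[0,\infty)$ with $\Omega(0)=0$. Tuning parameters are part of $\Omega$. We study
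$$\widehat B\in\operatorname*{argmin}_B\ \tfrac12\operatorname{tr}(B^\top\widehat\Sigma B)-\operatorname{tr}(B^\top\widehat U)+\Omega(B).\tag{1}$$

SEAS takes $\Omega(B)=\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_*$. The matrices $\widehat U$ analyzed for SEAS-Intra and SEAS-PFC have the form above. So does the one for SEAS-SIR, if expected slice counts replace the observed ones.

Fix $m\ge3$ and $0<\alpha\le1/2$. For $3\le s\le p$, let $\mathcal P(s,\sigma,\tau)$ contain the laws with $Y\sim\nu$ that satisfy the following assumptions.

**(P1)** We have $\mathrm E\exp(a^\top X)\le\exp(m\|a\|^2/2)$ for all $a$, and $\Sigma\succeq I/m$. The central subspace is $\operatorname{span}(B^\star)$.

**(P2)** We have $1\le|\mathcal A|\le s$, $\sigma_d(B^\star)\ge\sigma$ and $\min_{j\in\mathcal A}\|B^\star_j\|\ge\tau$.

**(P3)** With $R_j=B_j^\star/\|B_j^\star\|$ for $j\in\mathcal A$,
$$\|\Sigma_{\mathcal{AA}}^{-1}\|_\infty\le m,\qquad\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\|_\infty\le m,\qquad\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}R\|_{2,\infty}\le1-\alpha .$$

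Assumption (P2) turns the two signal conditions of Zeng et al. (2024) into free parameters. It does not restrict the condition number of $B^\star$. The last two inequalities in (P3) are their Assumptions (A9) and (A10). The first is an addition, which controls the rowwise bias.

Let $\widehat\sigma_1\ge\widehat\sigma_2\ge\cdots$ be the singular values of $\widehat B$, with $\widehat\sigma_{H+1}=0$. Let $\widehat P$ and $P^\star$ project onto its top $d$ left singular vectors and onto $\operatorname{span}(B^\star)$. Given $\kappa_0,\epsilon_0>0$, call $\Omega$ *$\delta$-reliable* if, under every law in $\mathcal P(s,\sigma,\tau)$, with probability at least $1-\kappa_0$ some minimizer satisfies:

**(S1)** The nonzero rows of $\widehat B$ are exactly those in $\mathcal A$.

**(S2)** $\widehat\sigma_{d+1}\le\delta$.

**(S3)** $\widehat\sigma_d>\widehat\sigma_{d+1}$ and $\|\widehat P-P^\star\|_F/\sqrt{2d}\le\epsilon_0$.

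Property (S1) is established for SEAS in the proof of Theorem C.1 of Zeng et al. (2024). Property (S2) is necessary for thresholding at $\delta$ to return the true dimension. The case $\delta=0$ means that the penalty selects the dimension by itself.

## 3 Main results

In the following lower bound, the penalty may depend on $n,p,s,\sigma,\tau,\nu$ and $f$.

**Theorem 1.** *Assume that $H\ge3$ and that $\operatorname{Cov}\{f(Y)\}$ is nonsingular. There exist $\kappa_0,\epsilon_0,c_0,s_0>0$, depending only on $(\nu,f)$, with the following property. Let $p\ge s\ge s_0$, $n\ge s^3$, $\sigma\ge\sqrt{s/n}$ and $\tau\ge n^{-1/2}$. If a $\delta$-reliable penalty exists, then*
$$\sigma\tau+\delta\min(\sigma,\sqrt s\,\tau)\ \ge\ c_0\,\frac sn.\tag{2}$$

We next define a penalty that nearly attains (2). Take a prime $q\in[p,2p]$ and a real number $k\in[1,s]$. For $(a,b)$ uniform on $\{0,\dots,q-1\}^2$, let $D$ be the diagonal matrix with entries
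$$D_j=\min\Big\{k,\ \frac{q}{1+\{(aj+b)\bmod q\}}\Big\}.$$
Writing $\mathrm E_D$ for the average over $(a,b)$, set
$$\Omega(B)=\lambda_1\|B\|_{2,1}+\lambda_2\,\mathrm E_D\|DB\|_*.\tag{3}$$
This is a nonrandom norm with at most $4p^2$ nuclear norm terms. The case $k=1$ is SEAS. With $L=1+\log s$ and a small constant $c_1$, we take
$$\lambda_1=c_1\tau,\qquad\lambda_2=c_1^2\min(\tau/L,\sigma),\qquad k=\min\{s,(c_1^2\sigma/\lambda_2)^2\}.\tag{4}$$

**Theorem 2.** *For every $\epsilon_0>0$ there exist $c_1,C_1,C_2>0$, depending only on $(\nu,f,m,\alpha,\epsilon_0)$, with the following property. Assume that*
$$\sigma\ge C_1\sqrt{\frac sn},\qquad\tau\ge C_1\Big(\frac{\sqrt{\log p}+L^{3/2}}{\sqrt n}+\frac sn\Big).\tag{5}$$
*Under any law in $\mathcal P(s,\sigma,\tau)$, with probability at least $1-C_2/s$, problem (1) with the penalty (3)–(4) has a unique solution. It satisfies (S1), (S3), $\widehat\sigma_d\ge\sigma/2$, and*

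*(i) $\displaystyle\widehat\sigma_{d+1}\le C_2\Big(\frac s{n\sigma}+\frac{L^{3/2}\sqrt s}{n\tau}\Big)$;*

*(ii) $\widehat\sigma_{d+1}=0$ if $\sigma\tau\ge C_1Ls/n$.*

Theorem 2 covers every $d\le H$. It needs neither normal predictors, nor $n\ge s^3$, nor a nonsingular covariance of $f(Y)$.

Let $\delta^\star$ be the infimum of the thresholds for which a $\delta$-reliable penalty exists, with $\kappa_0$ and $\epsilon_0$ from Theorem 1.

**Corollary 1.** *Assume the conditions of Theorem 1 and (5), and let $s$ be sufficiently large. If $\sigma\tau\ge C_1Ls/n$, then $\delta^\star=0$. If $\sigma\tau\le c_0s/(2n)$, then*
$$\frac{c_0}4\Big(\frac s{n\sigma}+\frac{\sqrt s}{n\tau}\Big)\le\delta^\star\le C_2\Big(\frac s{n\sigma}+\frac{L^{3/2}\sqrt s}{n\tau}\Big).$$

For example, take $\tau=s^a/\sqrt n$ and $\sigma=s^b/\sqrt n$ with fixed $a>0$ and $b>1/2$, and let $\log p=s^{o(1)}$. Then, as $s\to\infty$,
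$$\sqrt n\,\delta^\star=\begin{cases}s^{\max(1-b,\ 1/2-a)+o(1)},&a+b<1,\\0,&a+b>1.\end{cases}$$
The smallest threshold therefore jumps across the line $a+b=1$. The next corollary treats Assumption (A1) of Zeng et al. (2024).

**Corollary 2.** *Assume the conditions of Theorem 1, with $\sigma=M\sqrt{s\log p/n}$ for a fixed $M\ge1$. Every $\delta$-reliable penalty has*
$$\tau+\delta\ge\frac{c_0}M\sqrt{\frac s{n\log p}}.$$
*If $s$ is sufficiently large and $L^{3/2}\sqrt{\log p/n}\le\tau\le\frac{c_0}{2M}\sqrt{s/(n\log p)}$, then $\delta^\star\asymp\sqrt{s/(n\log p)}$.*

In this range of $\tau$, the best fixed convex penalty improves the order $\sqrt{s\log p/n}$ of the SEAS threshold by exactly a factor $\log p$.

## 4 Further discussion

Theorem 1 allows $\nu$ to be known, so standardizing $f(Y)$ under $\nu$ does not avoid it. Its proof uses elliptical predictors with an atom at the origin, and structural dimensions $2$ and $H$. Taking $\zeta\equiv1$ in Section B and rescaling $g$ gives the same bound with normal predictors. In that version, the law of $Y$ must be allowed to have any density between $1/2$ and $3/2$ with respect to $\nu$. For sliced inverse regression, the nonsingularity condition requires leaving out one redundant slice.

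The lower bound does not cover nonconvex penalties or penalties that depend on the sample, including those tuned by cross-validation. We have not determined $\delta^\star$ for $n<s^3$ or for growing $H$, and the logarithmic gaps in Corollary 1 remain. The penalty (3) serves to show attainability. We make no claim about its practical efficiency.

## A Preparation for proofs

We write $\eta=\sqrt{s/n}$ and use $c,C$ for positive constants whose values may change. The following results are standard.

**Proposition A.1** (Moreau, 1965). *For a finite convex function $\omega$, let*
$$F(U)=\max_G\{\langle U,G\rangle-\|G\|_F^2/2-\omega(G)\}.$$
*The maximizer is $\Psi(U)=\nabla F(U)$, and $G=\Psi(U)$ if and only if $U-G\in\partial\omega(G)$. Both $\Psi$ and $\mathrm{id}-\Psi$ are monotone and 1-Lipschitz.*

**Proposition A.2** (Watson, 1992). *If $A=U_0\Lambda_0V_0^\top$ is a compact singular value decomposition, then $\partial\|A\|_*$ consists of the matrices $Q=U_0V_0^\top+Q'$ with $\|Q'\|\le1$, $U_0^\top Q'=0$ and $Q'V_0=0$. In particular, $\|Q\|\le1$ and $A^\top Q=|A|$.*

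**Proposition A.3** (Bernstein's inequality with a net; Vershynin, 2018, Sections 2.8 and 4.4). *Let $(\xi_i,\xi_i')\in\mathbb R^r\times\mathbb R^{r'}$ be i.i.d., with all unit projections having sub-Gaussian norm at most $\kappa$. If $u\ge0$ and $r+r'+u\le n$, then with probability at least $1-2e^{-u}$,*
$$\Big\|\frac1n\sum_i\xi_i\xi_i'^\top-\mathrm E\,\xi_1\xi_1'^\top\Big\|\le C\kappa^2\sqrt{(r+r'+u)/n}.$$

We also use Gaussian integration by parts, the Gaussian Poincaré inequality, and the operator monotonicity of the matrix square root.

## B Proof of Theorem 1

Suppose that $\Omega$ is $\delta$-reliable and (2) fails. Since $\sigma\ge\eta$ and $\sqrt s\tau\ge\eta$,
$$\tau+\delta\le c_0\eta\le c_0\sigma,\qquad\max(\sigma,\sqrt s\tau)\le c_0s/\sqrt n.\tag{B.1}$$
We will choose a large $K$, a small $\epsilon_0$, and finally a small $c_0$. Generic constants depend only on $(\nu,f)$. All $O_P$ bounds are uniform in the remaining parameters, and $s$ is large.

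The argument has two parts. Variable selection forces the bias of every row to be $O(\tau)$. Changing the noise covariance then forces a bias that is incompatible with (S2) and (S3).

### B.1 A family of laws

Since $\operatorname{Cov}(f)$ is nonsingular, there is a bounded function $g$ into $\mathbb R^H$ with $\mathrm E_\nu g=0$ and $\mathrm E_\nu(gf^\top)=\sqrt\pi I$.

There is also a function $h$ with $|h|\le1/2$ and $\mathrm E_\nu h=0$ for which $\Lambda=\mathrm E_\nu(hff^\top)$ is not a multiple of $I$. Otherwise $ff^\top-\|f\|^2I/H$ would be almost surely constant. Taking norms shows that $\|f\|$, and hence $ff^\top$, would be constant, which contradicts nonsingularity. Choose orthonormal vectors $u,v,w$ with
$$\chi=v^\top\Lambda v-w^\top\Lambda w>0.$$

Let $B=\sum_l\sigma_lx_ly_l^\top$ be the singular value decomposition of a nonzero matrix supported on the first $s$ rows, with $\|B\|_F\le2s/\sqrt n$. For $t\in[0,1]$, define the law $P_{B,t}$ as follows. Let $Z\sim N(0,I_p)$, let $\zeta$ be independent and uniform on $\{0,\sqrt2\}$, and put $X=\zeta Z$. Given $(\zeta,Z)$, the density of $Y$ with respect to $\nu$ is
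$$1-th\quad\text{if }\zeta=0,\qquad\quad1+th+\sum_l\sigma_l\operatorname{sgn}(x_l^\top Z)\,y_l^\top g\quad\text{if }\zeta\ne0.$$
These are densities because $\|B\|_F\le2s^{-1/2}$. Direct calculation gives
$$Y\sim\nu,\qquad\Sigma=I,\qquad B^\star=B,\qquad\Gamma_t:=\mathrm E(\zeta^2ff^\top)=\mathrm E_\nu(ff^\top)+t\Lambda\succeq cI.$$

Almost surely, $\zeta=0$ exactly when $B^\top X=0$. Thus $Y$ depends on $X$ only through $B^\top X$. As $X$ is elliptical, every dimension reduction subspace contains $\operatorname{span}(\Sigma^{-1}U)$. Hence (P1) holds, and (P3) is immediate.

Let $\mathcal S=\{1,\dots,s-1\}$. We identify $(s-1)\times H$ matrices with their extensions by zero rows. Let $F$ and $\Psi$ be as in Proposition A.1 for the restriction of $\Omega$ to these matrices, so that $\Psi(0)=0$. Let $\Xi_t$ have $s-1$ independent $N(0,\Gamma_t/n)$ rows. Finally, let $\widetilde G$ minimize (1) over matrices supported on $\mathcal S$, and put $\widetilde W=\widehat U_{\mathcal S}-\widehat\Sigma_{\mathcal{SS}}\widetilde G$.

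By Proposition A.3, the leading $s\times s$ block of $\widehat\Sigma$ is $I+O_P(\eta)$ in spectral norm. We include in every event below the requirement that its eigenvalues lie in $[1/2,2]$. In particular, $\widetilde G$ exists and is unique.

**Lemma B.1.** *Under $P_{B,t}$, one can construct $\Xi_t$ so that, in Frobenius norm,*
$$\widetilde G=\Psi(B_{\mathcal S}+\Xi_t)+O_P(n^{-1/2}),\qquad\widetilde W=(\mathrm{id}-\Psi)(B_{\mathcal S}+\Xi_t)+O_P(n^{-1/2}).$$
*Moreover, $\|\widetilde G\|_F=O_P(s/\sqrt n)$.*

*Proof of Lemma B.1.* Work in the first $s$ coordinates, and let $P$ project onto $\operatorname{span}(B)$. Write $Z_i=PZ_i+(I-P)\xi_i$, where $\xi_i\sim N(0,I_s)$ is independent of $(\zeta_i,PZ_i,Y_i)$. Conditioning on the latter variables gives
$$\frac1n\sum_i\zeta_i\xi_if(Y_i)^\top=N\widehat\Gamma^{1/2}/\sqrt n,$$
where $N$ is a standard Gaussian matrix and $\widehat\Gamma=\Gamma_t+O_P(n^{-1/2})$.

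Since $P$ has rank at most $H$, both $P\widehat U-B$ and $PN/\sqrt n$ are $O_P(n^{-1/2})$. Replacing $\widehat\Gamma$ by $\Gamma_t$ costs $O_P(\sqrt s/n)$. Therefore $\widehat U_{\mathcal S}=B_{\mathcal S}+\Xi_t+O_P(n^{-1/2})$.

Comparing the objective at $\widetilde G$ and at zero gives $\|\widetilde G\|_F\le4\|\widehat U_{\mathcal S}\|_F=O_P(s/\sqrt n)$. As $n\ge s^3$,
$$\widetilde G+\widetilde W=\widehat U_{\mathcal S}-(\widehat\Sigma_{\mathcal{SS}}-I)\widetilde G=B_{\mathcal S}+\Xi_t+O_P(n^{-1/2}).$$
Optimality gives $\widetilde G=\Psi(\widetilde G+\widetilde W)$, and the Lipschitz bounds finish the proof. □

### B.2 Variable selection limits the bias

For $B\in\mathbb R^{(s-1)\times H}$, define
$$\overline W(B)=\mathrm E(\mathrm{id}-\Psi)(B+\Xi_t)=B-\mathrm E\Psi(B+\Xi_t).$$
This map is monotone. We suppress its dependence on $t$.

**Lemma B.2.** *There is a choice of $\kappa_0\le1/4$, depending only on $(\nu,f)$, for which the following holds. If $\sigma_H(B)\ge\sigma$, $\min_{j\in\mathcal S}\|B_j\|\ge\tau$ and $\|B\|_F\le s/\sqrt n$, then $\|\overline W(B)\|_{2,\infty}\le2\tau$.*

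*Proof of Lemma B.2.* Suppose that $\|\overline W_j(B)\|>2\tau$. Append the row $B^+_s=\overline W_j(B)/2$ to $B$, obtaining $B^+$. Since $\|\overline W(B)\|_F\le\|B\|_F+C\eta$, the law $P_{B^+,t}$ is defined. It belongs to $\mathcal P(s,\sigma,\tau)$, and predictor $s$ is active.

Construct a second sample by replacing only predictor $s$ with
$$X_s'=X_j/2+\sqrt3\,\zeta Z'/2,$$
where $Z'$ is a new independent standard normal variable. The new predictor vector is elliptical, and $Y$ depends on it only through $B^\top X_{\mathcal S}$. Its covariance differs from $I$ only in the entries $(j,s)$ and $(s,j)$, which equal $1/2$. Its target is $B$. This law also belongs to $\mathcal P(s,\sigma,\tau)$, and predictor $s$ is inactive.

Let $\mathcal F$ be generated by the $\zeta_i$, the responses and all predictors other than $s$. The two samples have the same $\widetilde G$. They also have the same negative gradient of the loss at $\widetilde G$, except in row $s$. Consequently, there is an $\mathcal F$-measurable closed convex set $\mathcal K\subseteq\mathbb R^H$ such that, in either sample, $\widetilde G$ solves (1) exactly when that row lies in $\mathcal K$. This set is a section of $\partial\Omega(\widetilde G)$.

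Lemma B.1 and the Poincaré inequality give $\widetilde W_j=\overline W_j(B)+O_P(n^{-1/2})$. In the first sample, the row is therefore
$$W_s=\widehat U_s-\widetilde G^\top\widehat\Sigma_{\mathcal Ss}=B_s^++O_P(n^{-1/2})=\widetilde W_j/2+O_P(n^{-1/2}).$$
In the second sample, the row $W'_s$ is Gaussian given $\mathcal F$, with mean $\widetilde W_j/2$ and covariance $3\widehat C/(4n)$. Here
$$\widehat C=\frac1n\sum_i\zeta_i^2\widehat\varepsilon_i\widehat\varepsilon_i^\top=\Gamma_t+o_P(1),\qquad\widehat\varepsilon_i=f(Y_i)-\widetilde G^\top X_{i,\mathcal S}.$$

Property (S1) in the first sample implies $W_s\notin\mathcal K$, because the objective is strictly convex on the first $s$ rows. Hence, with probability at least $1/2$, we have $\widehat C\succeq cI$ and $\mathcal K$ does not contain the ball of radius $C/\sqrt n$ about $\widetilde W_j/2$. This event belongs to $\mathcal F$. On it, $\mathcal K$ misses an open half-space within distance $C/\sqrt n$ of $\widetilde W_j/2$, so
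$$\mathbb P(W_s'\notin\mathcal K\mid\mathcal F)\ge c'>0.$$
Property (S1) in the second sample requires $W_s'\in\mathcal K$. It thus fails with probability at least $c'/2$, which is a contradiction if $\kappa_0<c'/2$. □

### B.3 Rotating a signal of dimension two

Let $\mathcal J=\{3,\dots,s-H-1\}$ and $r=|\mathcal J|$. Put
$$\gamma=K\tau,\qquad\beta=\min(\gamma,\sigma/\sqrt s).$$
Let $\omega_j,\omega_j'$, $j\in\mathcal J$, be independent with density $2\sin^2(\pi x)$ on $[1,2]$. Define $a,b\in\mathbb R^{s-1}$ by
$$a_2=\max(\sigma,\sqrt s\gamma),\qquad b_1=\sigma,\qquad a_j=\gamma\omega_j,\quad b_j=\beta\omega'_j\quad(j\in\mathcal J),$$
with all other entries zero. For $\theta\in[0,\pi/2]$, set
$$v_\theta=v\cos\theta+w\sin\theta,\qquad w_\theta=\partial_\theta v_\theta,\qquad B_\theta=au^\top+bv_\theta^\top.$$

The first two rows show that $\sigma_2(B_\theta)\ge\sigma$. Every nonzero row has norm at least $\tau$, and (B.1) gives $\|B_\theta\|_F\le CKc_0s/\sqrt n$. Thus $P_{B_\theta,t}\in\mathcal P(s,\sigma,\tau)$ when $Kc_0$ is small.

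**Lemma B.3.** *Fix $a,b,\theta,t$, and write $B=B_\theta$ and $G=\Psi(B+\Xi_t)$. If $Kc_0$ and $\epsilon_0$ are small, then*
$$\mathrm E\|G_j-B_j\|^2\le C\tau^2,\qquad j\in\{1,2\}\cup\mathcal J,\tag{B.2}$$
*and for every unit vector $y$,*
$$\{\mathrm E\|(G-B)y\|^2\}^{1/2}\le C(\tau+\delta+\epsilon_0\|By\|).\tag{B.3}$$

*Proof of Lemma B.3.* Let $T$ equal $I_H$ on the last $H$ rows of $\mathcal S$ and zero elsewhere. Choose a unit vector $z$ in the direction of $\overline W_j(B)$, and put
$$\rho=\|B\|+\sigma,\qquad\Delta=\rho(e_jz^\top\pm T).$$
Choose the sign so that $\langle\overline W(B),\pm T\rangle\ge0$. The matrix $B+\Delta$ satisfies the conditions of Lemma B.2. By monotonicity,
$$\rho\|\overline W_j(B)\|\le\langle\overline W(B),\Delta\rangle\le\langle\overline W(B+\Delta),\Delta\rangle\le2(H+1)\rho\tau.$$
This bounds the bias of $G_j$. Its total variance is at most $C/n\le C\tau^2$ by the Poincaré inequality. This proves (B.2).

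Under $P_{B,t}$, the following hold together with probability at least $1/2$: the matrix $\widetilde G$ satisfies (S1)–(S3), $\|\widetilde G-G\|_F\le C\tau$, and $\|\widetilde G_j-B_j\|\le C\tau$ for $j=1,2$. On this event, let $x=(\widetilde G-B)y$ and $x'=P^\star x$. By (S2) and (S3),
$$\|x-x'\|=\|(I-P^\star)\widetilde Gy\|\le\delta+2\epsilon_0(\|x\|+\|By\|).$$
Since $\|a\|\le\sqrt5a_2$, $\|b\|\le\sqrt5b_1$ and $a_1=b_2=0$,
$$\|x'\|\le\sqrt5(|x_1'|+|x_2'|)\le C(\tau+\|x-x'\|).$$
For small $\epsilon_0$, these inequalities bound $\|(G-B)y\|$ by the right side of (B.3) with probability at least $1/2$. This random variable has variance at most $C/n$, so (B.3) follows. □

*Proof of Theorem 1.* Define
$$\Phi(\theta,t)=\mathrm EF(B_\theta+\Xi_t),$$
where expectations now include $a$ and $b$. We evaluate
$$\mathcal I=\Phi(0,1)-\Phi(0,0)-\Phi(\pi/2,1)+\Phi(\pi/2,0)$$
in two ways.

First differentiate in $\theta$. Since $B_\theta w_\theta=0$, Lemma B.3 gives
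$$|\partial_\theta\Phi|=|\sigma\,\mathrm E\,G_1^\top w_\theta+\mathrm E\,b_{\mathcal J}^\top G_{\mathcal J}w_\theta|\le C\{\sigma\tau+\sqrt s\beta(\tau+\delta)\}.$$
We have $\sqrt s\beta\le K\min(\sigma,\sqrt s\tau)$. The failure of (2) therefore implies
$$|\mathcal I|\le CKc_0\,s/n.\tag{B.4}$$

Next differentiate in $t$. The function $B\mapsto\mathrm E_\Xi F(B+\Xi_t)$ is smooth. Let $M_j$ be its Hessian block for row $j$ at $B_\theta$, averaged over $a$ and $b$. Each $M_j$ is symmetric with $0\preceq M_j\preceq I$. With $M=\sum_{j\in\mathcal J}M_j$, Gaussian interpolation gives
$$\partial_t\Phi=\frac1{2n}\sum_{j\in\mathcal S}\operatorname{tr}(\Lambda M_j)=\frac{\operatorname{tr}(\Lambda M)+O(1)}{2n}.\tag{B.5}$$
We identify $M$ through three integrations by parts.

The density of $\omega_j$ vanishes at its endpoints and has finite Fisher information. Integrating by parts in each $a_j$, as in the van Trees inequality (Gill and Levit, 1995), and using (B.2), we obtain for every unit $y$
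$$|y^\top(M-rI)u|\le\frac{C\sqrt s}\gamma\{\mathrm E\|(G-B_\theta)_{\mathcal J}\,y\|^2\}^{1/2}\le\frac{Cs}K.$$

Integration in each $b_j$ gives
$$|v_\theta^\top(M-rI)v_\theta|\le\frac{C\sqrt s}\beta\{\mathrm E\|(G-B_\theta)_{\mathcal J}\,v_\theta\|^2\}^{1/2}\le Cs(K^{-1}+c_0+\epsilon_0).$$
Here we used (B.2) if $\beta=\gamma$, and (B.1) with (B.3) if $\beta=\sigma/\sqrt s$.

For a unit vector $y$ orthogonal to $u$ and $v_\theta$, Gaussian integration by parts gives $\Gamma_tMy/n=\mathrm E\{(\Xi_t)_{\mathcal J}^\top G_{\mathcal J}y\}$. By (B.1) and (B.3),
$$\|My\|\le Cn\eta(\tau+\delta)\le Cc_0s.$$

Since $M$ is symmetric, the three bounds imply
$$\|M-r(uu^\top+v_\theta v_\theta^\top)\|\le Cs(K^{-1}+c_0+\epsilon_0).$$
Integrating (B.5) over $t$ at $\theta=0$ and $\theta=\pi/2$ yields
$$\mathcal I\ge\frac s{2n}\{\chi-C(K^{-1}+c_0+\epsilon_0+s^{-1})\}.$$
For $K$ and $s$ large and $\epsilon_0$ and $c_0$ small, this is at least $\chi s/(4n)$. Decreasing $c_0$ further contradicts (B.4). □

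## C Proof of Theorem 2

### C.1 Properties of the weights

The $D_j$ are pairwise independent, by the usual argument for affine maps modulo a prime. They satisfy $D_j\ge1$ and
$$1/(2t)\le\mathbb P_D(D_j\ge t)\le1/t,\qquad1\le t\le k.$$
Hence $\mathrm E_DD_j\le L$ and $\mathrm E_DD_j^2\le2k$. Every subgradient of $\mathrm E_D\|D\cdot\|_*$ has the form $S=\mathrm E_D(DQ_D)$ with $\|Q_D\|\le1$. It follows from (4) that
$$\lambda_2\|S\|_{2,\infty}\le\lambda_2L\le c_1\lambda_1,\qquad\lambda_2\|S\|\le\lambda_2\sqrt{2k}\le2c_1^2\sigma.\tag{C.1}$$

Define the norm $[z]=\max(\|z\|_\infty,\|z\|/\sqrt k)$. Its dual $[x]^*$ is monotone in the absolute values of the coordinates, and $[x]^*\le\min(\|x\|_1,\sqrt k\|x\|)$. The following lemma adapts the lower embedding bound of Woodruff and Zhang (2013) to truncated, pairwise independent weights.

**Lemma C.1.** *For every subspace $\mathcal L$ of dimension at most $2H$, with $\mathbb P_D$-probability at least $1/2$,*
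$$|z^\top x|\le C[z]\,\|Dx\|\qquad\text{for all }x\in\mathcal L\text{ and all }z.$$
*The constant depends only on $H$.*

*Proof of Lemma C.1.* We first show that, for $x\ne0$ and $0<\epsilon\le1/8$,
$$\mathbb P_D(\|Dx\|<\epsilon[x]^*)\le16\epsilon.\tag{C.2}$$
We may assume that $x\ge0$ and $[x]^*=1/\epsilon$. Since $D_j\ge1$, we may also assume that all $x_j<1$.

Put $\Theta=\sum_j\min(1,D_j^2x_j^2)$. Its $j$-th term has mean at least $x_j/2$ if $x_j\ge1/k$, and at least $kx_j^2/2$ otherwise. Splitting $x$ into these two parts gives
$$1/\epsilon\le2\mathrm E_D\Theta+(2\mathrm E_D\Theta)^{1/2}.$$
Thus $\mathrm E_D\Theta\ge1/(4\epsilon)\ge2$. Pairwise independence gives $\operatorname{Var}_D\Theta\le\mathrm E_D\Theta$. By Chebyshev's inequality, $\mathbb P_D(\Theta<1)\le16\epsilon$, which proves (C.2).

Let $r=\dim\mathcal L$, and let the columns of $A$ form an Auerbach basis of $\mathcal L$ for $[\cdot]^*$. Each column then has norm one, and $[Ay]^*\ge\|y\|_\infty$. The vector $a$ with entries $a_j=\|A_j\|$ satisfies $[a]^*\le r$.

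Partition the unit sphere of $\mathbb R^r$ into $N_0$ cells of diameter at most $1/(2r^{3/2})$, where $N_0$ depends only on $r$. Let $a^{(l)}$ be the restriction of $a$ to the nonzero rows whose direction lies in cell $l$. By (C.2), with probability at least $1/2$,
$$[a^{(l)}]^*\le32N_0\|Da^{(l)}\|\qquad\text{for all }l.$$
For $x=Ay$, let $m_l$ be the smallest value of $|x_j|/a_j$ in a nonempty cell $l$. In that cell,
$$m_la_j\le|x_j|\le\{m_l+\|y\|/(2r^{3/2})\}a_j.$$
Therefore
$$[x]^*\le\sum_lm_l[a^{(l)}]^*+\frac{\|y\|}{2\sqrt r}\le32N_0^2\|Dx\|+\frac{[x]^*}2.$$
Duality completes the proof. □

### C.2 Variable selection and subspace estimation

Generic constants below do not depend on $c_1$ or $C_1$. We choose $c_1$ small and then $C_1$ large. Since $\|B^\star\|\le C$, condition (5) makes $s/n$ and $\log p/n$ small. Write $G^\star=B^\star_{\mathcal A}$. Let $V$ and $V_\perp$ be orthonormal bases of its row space and the orthogonal complement.

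Let $G^0$ minimize the population version of (1) over matrices supported on $\mathcal A$. That objective is strictly convex and invariant under right multiplication by $2VV^\top-I$. Hence $G^0V_\perp=0$. Its optimality condition is
$$W^0:=\Sigma_{\mathcal{AA}}(G^\star-G^0)=\lambda_1R^0+\lambda_2S^0,$$
where $R^0$ and $S^0$ are subgradients of the two terms of (3).

By (P3) and (C.1), $\|G^0-G^\star\|_{2,\infty}\le2m\lambda_1\le\tau/2$. Thus $R^0_j=G_j^0/\|G^0_j\|$ and $\lambda_1\|R^0y\|\le2c_1\|G^0y\|$ for all $y$. With the second bound in (C.1), this gives
$$\|(G^0-G^\star)y\|\le Cc_1\|G^\star y\|,\qquad y\in\operatorname{span}(V).\tag{C.3}$$
In particular, $G^0$ has rank $d$ and bounded norm.

Let $P_0$ project onto the nonrandom space $\operatorname{span}(G^0)$. Define
$$N=\widehat U-U,\qquad E=N-(\widehat\Sigma-\Sigma)_{\cdot\mathcal A}G^0,\qquad\ell=\sqrt{L/n}.$$
By Proposition A.3 and union bounds, with probability at least $1-C/s$,
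$$\begin{aligned}
&\|\widehat\Sigma_{\mathcal{AA}}-\Sigma_{\mathcal{AA}}\|+\|N_{\mathcal A}\|_F+\|E_{\mathcal A}\|_F\le C\eta,\\
&\|N_{\mathcal A}\|_{2,\infty}+\|E_{\mathcal A}\|_{2,\infty}+\|P_0N_{\mathcal A}\|_F+\|P_0E_{\mathcal A}\|_F\le C\ell,\\
&\|E\|_{2,\infty}\le C\sqrt{\log p/n},\qquad\|(\widehat\Sigma-\Sigma)_{\cdot\mathcal A}\|_{2,\infty}\le C(\eta+\sqrt{\log p/n}).
\end{aligned}\tag{C.4}$$
We work on this event, where $\widehat\Sigma_{\mathcal{AA}}\succeq I/(2m)$. Let $\widetilde G$ now denote the minimizer of (1) over matrices supported on $\mathcal A$. The next lemma follows the primal–dual witness method (Wainwright, 2009).

**Lemma C.2.** *The extension of $\widetilde G$ by zero rows is the unique solution of (1). It satisfies (S1), (S3) and $\widehat\sigma_d\ge\sigma/2$. Moreover,*
$$\|\widetilde G-G^0\|_F\le C\eta,\qquad\|(\widetilde G-G^\star)y\|\le Cc_1\|G^\star y\|\quad\text{for }y\in\operatorname{span}(V).\tag{C.5}$$

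*Proof of Lemma C.2.* Put $\Delta=\widetilde G-G^0$ and $W=\widehat U-\widehat\Sigma_{\cdot\mathcal A}\widetilde G$. Then $W_{\mathcal A}-W^0=E_{\mathcal A}-\widehat\Sigma_{\mathcal{AA}}\Delta$. Monotonicity of the subdifferential gives $\|\Delta\|_F\le C\eta$. Together with (C.3) and (5), this proves (C.5).

Next write
$$W=\Sigma_{\cdot\mathcal A}(G^\star-\widetilde G)+e,\qquad e=E-(\widehat\Sigma-\Sigma)_{\cdot\mathcal A}\Delta.$$
By (C.4) and (5), $\|e\|_{2,\infty}\le C(\sqrt{\log p/n}+\eta^2)\le c_1\lambda_1$. Since $W_{\mathcal A}=\lambda_1\widetilde R+\lambda_2\widetilde S$ is a subgradient, (P3) gives $\|\widetilde G-G^\star\|_{2,\infty}\le3m\lambda_1$. All rows of $\widetilde G$ are therefore nonzero, and $\|\widetilde R-R\|_{2,\infty}\le6mc_1$. It follows that
$$\|W_{\mathcal A^c}\|_{2,\infty}=\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal{AA}}^{-1}(W_{\mathcal A}-e_{\mathcal A})+e_{\mathcal A^c}\|_{2,\infty}\le(1-\alpha+Cc_1)\lambda_1<\lambda_1.$$

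Extending $\widetilde S$ by zero rows preserves its subgradient property. Thus the extension of $\widetilde G$ solves (1). The strict inequality forces every solution to vanish outside $\mathcal A$, and strict convexity on $\mathcal A$ gives uniqueness.

By (C.5), $\widehat\sigma_d\ge\sigma/2$ and $\widehat\sigma_{d+1}\le C\eta\le c_1\sigma$. A unit vector $x=B^\star y$ with $y\in\operatorname{span}(V)$ satisfies
$$\|(I-\widehat P)x\|\le Cc_1+\widehat\sigma_{d+1}\|y\|\le Cc_1.$$
This gives (S3). □

### C.3 The remaining singular values

Both remaining claims are trivial if $d=H$, so assume that $d<H$. Put $\varrho=\ell+\eta/\sqrt k$. From (4),
$$\frac\varrho{\lambda_2}\le\frac C{c_1^2}\Big(\frac\eta\sigma+\frac{L^{3/2}}{\sqrt n\,\tau}\Big).\tag{C.6}$$

We use the following observation twice. Suppose that $G$ solves the problem restricted to $\mathcal A$, with an arbitrary matrix $U'$ in place of $\widehat U_{\mathcal A}$. Multiply its optimality condition by $G^\top$. By Proposition A.2, the matrix $G^\top U'$ is symmetric, has the same kernel as $G$, and satisfies
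$$G^\top U'\succeq\frac1{2m}G^\top G+\lambda_2\mathrm E_D|DG|.\tag{C.7}$$

*Proof of Theorem 2(ii).* Suppose that $\operatorname{rank}(\widetilde G)>d$. The $(d+1)$-th eigenvalue $\mu$ of $M=\widetilde G^\top\widehat U_{\mathcal A}$ is then positive. Let $w$ be a corresponding unit eigenvector. By the minimax principle,
$$\mu\le\|V_\perp^\top MV_\perp\|=\|(\Delta V_\perp)^\top N_{\mathcal A}V_\perp\|\le C\eta^2.$$

Put $y=VV^\top w$ and $z=\widehat U_{\mathcal A}w=\Sigma_{\mathcal{AA}}G^\star y+N_{\mathcal A}w$. Since $\widetilde G^\top z=\mu w$, the bounds (C.3)–(C.5) give
$$c\|G^\star y\|^2\le(\widetilde Gy)^\top\Sigma_{\mathcal{AA}}G^\star y=\mu\|y\|^2-(\widetilde Gy)^\top N_{\mathcal A}w\le C\eta^2\|y\|+C\ell\|G^\star y\|.$$
As $\|y\|\le\|G^\star y\|/\sigma$, we obtain $\|G^\star y\|\le C(\ell+\eta^2/\sigma)$. Hence $[z]\le C(\varrho+\eta^2/\sigma)$.

Apply Lemma C.1 to $\operatorname{span}(\widetilde G)$. With $\mathbb P_D$-probability at least $1/2$,
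$$\mu|w^\top x|=|z^\top\widetilde Gx|\le C[z]\|D\widetilde Gx\|\qquad\text{for all }x.$$
On this event, operator monotonicity gives $|D\widetilde G|\succeq\mu ww^\top/(C[z])$. Then (C.7) implies $\mu\ge\lambda_2\mu/(C[z])$, so
$$\lambda_2\le C(\varrho+\eta^2/\sigma).$$
However, (4), (5), (C.6) and $\sigma\tau\ge C_1L\eta^2$ give $(\varrho+\eta^2/\sigma)/\lambda_2\le C/(c_1^2C_1)$. This is a contradiction for large $C_1$. □

*Proof of Theorem 2(i).* We first remove the small part of the noise that lies in $\operatorname{span}(G^0)$. Put
$$E'=(I-P_0)E_{\mathcal A},\qquad U'=\widehat U_{\mathcal A}-P_0E_{\mathcal A}=\widehat\Sigma_{\mathcal{AA}}G^0+W^0+E'.$$
Every column $z$ of $E'$ satisfies $[z]\le C\varrho$ and $z^\top G^0=0$.

Let $G'$ be the restricted solution for $U'$, and put $W'=U'-\widehat\Sigma_{\mathcal{AA}}G'$. By monotonicity, $\|G'-\widetilde G\|_F\le C\ell$ and $\|G'-G^0\|_F\le C\eta$. Since $\Omega$ is a norm,
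$$\Omega(G')-\langle W^0,G'\rangle\le\langle W'-W^0,G'-G^0\rangle\le\langle E',G'-G^0\rangle\le C\eta^2.\tag{C.8}$$

We now bound the left side from below. All inverses in the rest of the proof are taken on the row space of $G'$. Write $A_D=DG'$, and let $\Pi_D$ project onto $\operatorname{span}(DG^0)$.

Because $W^0V_\perp=R^0V_\perp=0$, we may replace $Q_D$ by $Q_DVV^\top$ in the representation $S^0=\mathrm E_D(DQ_D)$. By Proposition A.2, the range of this matrix is that of $\Pi_D$. Therefore $\langle S^0,G'\rangle\le\mathrm E_D\|\Pi_DA_D\|_*$. Factoring $\Pi_DA_D$ through $|A_D|^{1/2}$ gives
$$\begin{aligned}\|\Pi_DA_D\|_*&\le\tfrac12\|\Pi_DA_D|A_D|^{-1/2}\|_F^2+\tfrac12\operatorname{tr}|A_D|\\&=\|A_D\|_*-\tfrac12\operatorname{tr}\{A_D^\top(I-\Pi_D)A_D|A_D|^{-1}\}.\end{aligned}$$
The group lasso term contributes a nonnegative amount to the left side of (C.8). Thus
$$\lambda_2\,\mathrm E_D\operatorname{tr}\{A_D^\top(I-\Pi_D)A_D|A_D|^{-1}\}\le C\eta^2.\tag{C.9}$$

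Let $T=E'^\top G'$. For every $x$ there is an $x'$ such that
$$(I-\Pi_D)A_Dx=D(G'x-G^0x'),\qquad Tx=E'^\top(G'x-G^0x').$$
Apply Lemma C.1 to $\operatorname{span}(G',G^0)$. With probability at least $1/2$,
$$T^\top T\preceq C\varrho^2A_D^\top(I-\Pi_D)A_D.$$

Put $\overline A=\mathrm E_D|A_D|$. Markov's inequality for $\operatorname{tr}(\overline A^{-1}|A_D|)$ shows that $|A_D|\preceq4H\overline A$ with probability at least $3/4$. Both events hold with probability at least $1/4$, so (C.9) yields
$$\operatorname{tr}(T\overline A^{-1}T^\top)\le C\eta^2\varrho^2/\lambda_2.$$

Finally, let $M'=G'^\top U'$. It is symmetric and $U'V_\perp=E'V_\perp$, so $V_\perp^\top M'=V_\perp^\top T$. Using both terms of (C.7),
$$\frac{\|G'V_\perp\|_F^2}{2m}\le\operatorname{tr}(V_\perp^\top M'V_\perp)=\operatorname{tr}(V_\perp^\top TM'^{-1}T^\top V_\perp)\le\frac{\operatorname{tr}(T\overline A^{-1}T^\top)}{\lambda_2}\le\frac{C\eta^2\varrho^2}{\lambda_2^2}.$$
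By (C.6),
$$\widehat\sigma_{d+1}\le\|\widetilde GV_\perp\|\le\frac C{c_1^2}\Big(\frac s{n\sigma}+\frac{L^{3/2}\sqrt s}{n\tau}\Big)+C\ell.$$
If part (ii) applies, there is nothing to prove. Otherwise (5) gives $\tau\le L\eta$, and hence $\ell\le L^{3/2}\sqrt s/(n\tau)$. This completes the proof. □

## D Proof of Corollaries 1 & 2

For $s\ge C_2/\kappa_0$, Theorem 2 gives both upper bounds in Corollary 1. If $\sigma\tau\le c_0s/(2n)$, then (2) gives
$$\delta^\star\ge\frac{c_0}2\max\Big(\frac s{n\sigma},\frac{\sqrt s}{n\tau}\Big),$$
which implies the lower bound.

For Corollary 2, inequality (2) implies $\sigma(\tau+\delta)\ge c_0s/n$. This is the first claim. In the stated range of $\tau$, condition (5) holds for large $s$, because $p\ge s$ and $n\ge s^3$. Also $\sigma\tau\le c_0s/(2n)$ and $L^{3/2}\sqrt s/(n\tau)\le\sqrt{s/(n\log p)}$. Corollary 1 gives the second claim. □
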